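# On the Sharpness of the Capacity Threshold for Boolean Circuits

Claude

*Autonomous unpublished manuscript*

Pearl defined the capacity of a language as the number of random observations that its simple models fit with probability one half. We bound the width of this threshold for circuits over any finite complete basis with positive gate costs. The least cost of fitting $n$ uniformly random, randomly labelled points of $\{0,1\}^N$ has variance $O(N\log n)$. In particular, the complexity of a random Boolean function, which is of order $2^N/N$, has standard deviation $O(N)$. If $n$ is polynomial in $N$, then for almost every input set, almost all labellings have complexities in one interval of bounded length. We also show that the capacity at cost $c\ge N$ is $(c/\rho)\log_2c+O(c)$, provided the leading term is at most $2^N$. Here $\rho$ is the reduced weight of the basis. In the same range, the probabilities of ambiguous generalization beyond capacity sum to $O(c)$.

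INDEX TERMS Inductive inference, capacity, circuit complexity, sharp threshold, concentration, ambiguous generalization.

## 1 INTRODUCTION

Quine [1] asked why a simple theory that agrees with experience should deserve our trust. Pearl [2] gave a quantitative answer. A language of bounded complexity fits arbitrary data only up to a certain sample size, its capacity. Beyond that size a fit is unlikely to be an accident.

The usefulness of this answer depends on how quickly one regime gives way to the other. For perceptrons the transition is known exactly [3]. For circuits, Pearl enclosed it between a construction and a counting bound, and pointed out that the two agree only in ratio. Later constructions have narrowed the interval, but it remains within logarithmic factors of the capacity itself.

We bound the width of the transition without first locating it. A few extra gates can turn a circuit for one body of evidence into a circuit for a quite different one, and these modifications form an expander. So once a modest fraction of all evidences can be fitted, a few more gates fit nearly all of them.

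Section 2 fixes notation. Section 3 proves the main results, which concern the width. Section 4 locates the threshold by a separate argument, and Section 5 draws the consequences for ambiguity.

## 2 NOTATION FOR EVIDENCE, MODELS AND LANGUAGES

Let $X=\{0,1\}^N$, $N\ge2$. An *evidence* $e_n=(S,y)$ consists of an $n$-element set $S\subseteq X$ and a labelling $y:S\to\{0,1\}$. A random evidence is uniform among all such pairs.

Fix a finite complete basis of gates, each having a positive cost and depending on all its inputs. Its *reduced weight* $\rho$ is the minimum of $\text{cost}/(\text{fan-in}-1)$ over gates of fan-in at least two. Fan-out is unrestricted. Pearl's language $L^3$ has the gates $\wedge,\vee,\neg$ at unit cost, so $\rho=1$.

The *complexity* $C(e_n)$ is the least cost of a circuit agreeing with $y$ on $S$. Let $I_c$ be the set of functions on $X$ computable at cost at most $c$. Put
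$$s(n,c)=P[C(e_n)\le c],\qquad s_S(c)=P[C(e_n)\le c\mid S].$$
Logarithms are to base 2. The letter $K$ and all implied constants depend only on the basis, unless stated otherwise.

## 3 CAPACITY AND THE WIDTH OF ITS THRESHOLD

DEFINITION The *capacity* $n_c$ is the largest $n\le2^N$ with $s(n,c)\ge1/2$. Let $n_0$ be the largest $n$ with $s(n,c)=1$, and let $n_1=\log|I_c|$.

Each model fits a random labelling with probability $2^{-n}$, so
$$s(n,c)\le2^{n_1-n}.\tag{1}$$
Pearl bounds the width of the transition by $n_1-n_0$, which he estimates as $O(c\log N)$ using Sholomov's construction [4].

For $n=2^N$, the estimates of Lupanov [5], Frandsen and Miltersen [6] and Lozhkin [7] leave the typical complexity uncertain by more than $2^N/N^2$ gates. The standard bounded-differences argument does better. One observation changes $C$ by $O(N)$, so the standard deviation is $O(N\sqrt n)$. The following theorem removes the polynomial dependence on $n$.

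**THEOREM 1** *For all $2\le n\le2^N$, all $c$ and all integers $k\ge1$,*
$$s(n,c)\,[1-s(n,c+KkN)]\le2^{-k}.\tag{2}$$
*The same inequality holds for $s_S$, for every $S$. Moreover,*
$$\operatorname{Var}C(e_n)\le KN\log n.\tag{3}$$

We use two published results.

*Hashing* (Ishai, Kushilevitz, Ostrovsky and Sahai [8]). There is a pairwise independent family of maps $\{0,1\}^m\to\{0,1\}^m$, each computed by $O(m)$ gates.

*Shuffling* (Hoang, Morris and Rogaway [9]). One round of the swap-or-not shuffle chooses $v\in X$ uniformly and exchanges each pair $\{x,x\oplus v\}$ independently with probability $1/2$. Put $M=2^N$. After $R$ rounds, the images of any $q$ distinct points are within total variation distance
$$2M^{3/2}\left(\frac{q+M}{2M}\right)^{R/2}$$
of a uniform tuple of distinct points.

Our first lemma is the familiar passage from a spectral gap to concentration, as in Alon and Milman [10].

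**LEMMA 1** *Let $C$ be a function on a finite set with uniform measure. Suppose a random permutation of the set never raises $C$ by more than $w$, and its averaging operator $A$ has norm at most $\lambda$ on functions of mean zero. Then*
$$P[C\le c]\;P[C>c+kw]\le\lambda^{2k}.$$
*If $\lambda$ is bounded away from 1, then $\operatorname{Var}C=O(w^2)$.*

*Proof.* Let $f,f'$ be the indicators of the two events, with means $a,a'$. No sequence of $k$ moves leads from the first event to the second. Hence
$$0=\langle f,A^kf'\rangle\ge aa'-\lambda^k\sqrt{aa'}.$$
Applying this on both sides of a median $\mu$ gives $P[|C-\mu|>kw]\le4\lambda^{2k}$, and the variance bound follows. ∎

For a random Boolean function $g$ and a set $T$ of arguments, define the *bias*
$$\beta(T)=E(-1)^{\sum_{x\in T}g(x)}.$$
These numbers are the eigenvalues of the move $y\mapsto y\oplus g$. We need a small-bias family in the sense of Naor and Naor [11] whose members are cheap to evaluate. The isolation argument of Valiant and Vazirani [12] provides one.

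**LEMMA 2** *There is a random function $g$ on $\{0,1\}^m$, always of cost $O(m)$, such that $0\le\beta(T)\le\gamma:=13/16$ for every nonempty $T$.*

*Proof.* Take a pairwise independent hash $(h_1,\dots,h_{m+1})$ of the padded argument, and independent fair bits $b_j$. Put
$$g(x)=\bigoplus_{j=1}^{m+1}b_j\,h_1(x)\cdots h_j(x).$$
The successive products take $O(m)$ gates. Given the hash, the bias is 0 if some product equals 1 at an odd number of points of $T$. Otherwise it is 1.

Choose $j$ with $\mu=|T|2^{-j}\in(1/4,1/2]$. By pairwise independence, the $j$th product equals 1 at exactly one point of $T$ with probability at least $\mu-\mu^2\ge3/16$. ∎

*Proof of Theorem 1.* Let $g$ be given by Lemma 2 with $m=N$.

*Moving the labels.* Replace $y$ by $y\oplus g|_S$. If $f$ fitted the old evidence, then $f\oplus g$ fits the new one, so $C$ rises by $O(N)$. The averaging operator $A_Y$ is positive semidefinite. It fixes functions of $S$ alone and is at most $\gamma$ on their orthogonal complement. Applying Lemma 1 with $S$ fixed proves the assertion about $s_S$.

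*Moving the inputs.* Choose $v\in X$ uniformly, and do nothing if $v=0$. Otherwise let $\hat x$ be the member of $\{x,x\oplus v\}$ that vanishes at the first nonzero coordinate of $v$. The map
$$\pi(x)=x\oplus g(\hat x)v$$
is an involution of cost $O(N)$. Replace $(S,y)$ by $(\pi S,y\circ\pi)$. The new evidence is fitted by $f\circ\pi$, so again $C$ rises by $O(N)$.

For fixed $v$, the exchanges of the individual pairs are commuting involutions on the set of evidences. Diagonalize them simultaneously. Consider the joint eigenspace on which exactly the exchanges in a set $T$ act by $-1$. There our move has eigenvalue $\beta(T)$, each pair being identified with its representative. Averaging over *all* sets of exchanges gives instead the projection $P_v$ onto the eigenspace with $T=\emptyset$. The operator $A_X$ of our move therefore satisfies
$$0\le A_X\le\gamma I+(1-\gamma)E_vP_v,\tag{4}$$
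and $E_vP_v$ is one round of swap-or-not.

Letting $R\to\infty$ in the shuffling bound shows that, on $q$-tuples with $q\le M/2$, every nontrivial eigenvalue of one round is at most $\sqrt3/2$. A function of $S$ is a symmetric function of the points of $S$. It is equally a symmetric function of the points of $X\setminus S$, and one of these sets has at most $M/2$ points. By (4), on mean-zero functions of $S$ alone,
$$A_X\le\theta:=\gamma+(1-\gamma)\sqrt3/2<1.$$

Both $A_X$ and $A_Y$ are self-adjoint and preserve the functions of $S$ alone. Hence both preserve the orthogonal complement. It follows that $(A_X+A_Y)/2$ has norm at most $(1+\theta)/2$ on all mean-zero functions. Lemma 1 gives (2), and also $\operatorname{Var}C=O(N^2)$.

*The variance.* Put $m=8\lceil\log n\rceil$. If $N<2m$, then (3) is already proved. Otherwise divide the coordinates into at least two blocks, with sizes in $[m,2m)$.

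Draw the $n$ points and their labels independently, and set $C=0$ if two points coincide. The points are distinct with probability at least $1/2$, so conditioning on distinctness at most doubles the variance. Always $C=O(n^2)$, since $n$ distinct points are separated by at most $n-1$ coordinates.

Regard the label as one more block. By the Efron–Stein inequality,
$$\operatorname{Var}C\le\sum_ZE\operatorname{Var}(C\mid\text{all blocks other than }Z).$$
For each block $Z$, fix a different input block $Z'$. Two points agree on $Z'$ with probability at most $n^{-6}$, and this event contributes $O(1)$ to the term for $Z$.

Outside that event, apply to every observation the move $z\mapsto z\oplus g(z')u$. Here $z,z'$ are its entries in the two blocks, $g$ comes from Lemma 2, and $u\in\{0,1\}^Z$ is uniform. The same $g$ and $u$ serve all observations, so $C$ rises by $O(m)$.

This move is a random translation of the $n\times|Z|$ array of entries. Take a nontrivial character, with rows $v_1,\dots,v_n$. The set $\{i:\langle v_i,u\rangle=1\}$ is nonempty with probability at least $1/2$, so the eigenvalue lies in $[0,(1+\gamma)/2]$. By Lemma 1 the conditional variance is $O(m^2)$. There are $O(N/m)$ blocks, which proves (3). ∎

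When there are many variables, the variables themselves can replace the hash function, and the window for fixed inputs shrinks further.

**THEOREM 2** *Let $N$ be sufficiently large, $n\ge2$ and $N\ge(\log n)^8$. For all but a fraction $\exp(-N^{1/3})$ of the $n$-element sets $S$, and for all $c$ and all integers $k\ge1$,*
$$s_S(c)\left[1-s_S\!\left(c+Kk\Big(1+\frac{\log n}{\log N}\Big)\right)\right]\le N^{-k}.\tag{5}$$
*In particular, if $n\le N^a$ with $a\ge1$, all but a fraction $4/N$ of the labellings of such an $S$ have complexities in one interval of length $O(a)$.*

*Proof.* Put $R=\lfloor N^{1/8}\rfloor$, $d=\lceil\log n/\log R\rceil=o(N^{1/8})$ and $\varepsilon=N^{-1/4}$. Choose disjoint blocks of coordinates, numbered $0,\dots,d$, each of size at least $N^{7/8}$.

Let $g_0(x)$ be a random coordinate from block 0. Define
$$g_j(x)=x^{a}g_{j-1}(x)\oplus x^{a'},$$
where $a$ and $a'$ are fresh uniform coordinates from blocks $j$ and 0 respectively. Each $g_j$ costs $O(d)$ and has at most $N^{2d+1}$ possible outcomes.

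Draw $x_1,\dots,x_n$ independently. For $v\in\mathbb F_2^n$, let $b_j(v)$ be the average of $(-1)^{\sum_iv_ix_i^a}$ over the coordinates $a$ of block $j$. For linearly independent vectors $v$ these averages are independent. By Hoeffding's inequality, each exceeds $\varepsilon$ in absolute value with probability at most $p=2\exp(-N^{3/8}/2)$.

We show inductively that, outside a rare event for the points, the bias $\beta_j$ of $g_j$ satisfies
$$|\beta_j(T)|\le(2j+1)\varepsilon\quad\text{for all }T\subseteq\{1,\dots,n\},\ 1\le|T|\le R^{j+1}.\tag{6}$$
For $j=0$ this fails with probability at most $n^Rp$.

For the inductive step, fix the entries in blocks $0,\dots,j-1$ so that (6) holds for them. We have
$$\beta_j(T)=\beta_0(T)\,E\,b_j(v),$$
where the random vector $v$ lists the values of $g_{j-1}$ on $T$ and is zero elsewhere. The first factor settles the case $|T|\le R$.

For larger $T$, choose $T'\subseteq T$ of size $\tau=\min(|T|,R^j)$. By Fourier expansion and the induction hypothesis, $v|_{T'}$ lies in any given subspace of codimension $\kappa$ with probability at most $2^{-\kappa}+(2j-1)\varepsilon$.

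Call an outcome $v$ *bad* if $|b_j(v)|>\varepsilon$. Suppose the bad outcomes have total probability greater than $2^{-\tau/2}+(2j-1)\varepsilon$. Then their restrictions to $T'$ span a subspace of codimension less than $\tau/2$, so some $\lceil\tau/2\rceil$ of them are linearly independent. Since $|T|\le R\tau$, the probability over block $j$ that this occurs for some $T$ is at most
$$\sum_{\tau\ge1}n^{R\tau}\big(N^{2d+1}p\big)^{\tau/2}=\exp(-\Omega(N^{3/8})).$$
Here we used $\log(n^{2R}N^{2d+1})=O(N^{1/4})$. Outside this event (6) holds, because $2^{-\tau/2}\le2^{-R/2}\le\varepsilon$.

Thus, with probability at least $1-\exp(-N^{1/3})$, all nontrivial biases of $g_d$ have absolute value at most $N^{-1/8}$. This event forces the points to be distinct, so conditioning on distinctness only raises its probability. Lemma 1, applied to $y\mapsto y\oplus g_d$, gives (5). The last assertion follows by taking $k=1$ on both sides of a median. ∎

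We can also measure the width in observations, as Pearl does. Fix $0<\delta<1/2$, and let $\Delta(c)$ be the number of $n$ with $\delta<s(n,c)<1-\delta$.

**COROLLARY 1** *For every integer $c_0\ge N$,*
$$\frac1{c_0}\sum_{c=c_0+1}^{2c_0}\Delta(c)=O_\delta\big(N^{1/2}\log^{3/2}c_0\big).\tag{7}$$

*Proof.* By (1) and the counting bound (10) below, only $n=O_\delta(c_0\log c_0)$ contribute. For each such $n\ge2$, Chebyshev's inequality and (3) confine the contributing $c$ to an interval of length $O_\delta(\sqrt{N\log c_0})$. Sum over $n$. ∎

By Cover's formula [3], a perceptron of capacity $n_c$ has a transition of width $\Theta_\delta(\sqrt{n_c})$. For circuits the average width is $O_\delta(N^2)$ even when the capacity is exponential in $N$.

## 4 CAPACITY AND THE NUMBER OF MODELS

We turn to the position of the threshold. Sholomov [4] and Andreev [13] found the leading term of the complexity of partial functions. For total functions, Lozhkin [7] proved the upper bound
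$$\rho\frac{2^N}N\Big(1+\frac{(1+\kappa)\log N+\log\log N+O(1)}N\Big),$$
where $\kappa\in\{0,1\}$ depends on the basis. The next theorem applies to arbitrary input sets and arbitrary bases, and contains neither the $\kappa\log N$ nor the $\log\log N$ term.

**THEOREM 3** *Every evidence with $n\ge4$ satisfies*
$$C(e_n)\le\frac{\rho n}{\log n-\log\log n}+O\Big(\frac n{\log^2n}+N\Big).\tag{8}$$
*If $c\ge N$ and $(c/\rho)\log c\le2^N$, then*
$$n_c=(c/\rho)\log c+O(c),\qquad n_1=(c/\rho)\log c+O(c).\tag{9}$$
*If also $c\ge N\log N$, the same formula holds for $n_0$.*

The proof occupies the rest of this section.

*Upper bound on capacity.* This is Shannon's counting argument. A circuit of cost at most $c$ has $g=O(c)$ gates and at most $g+c/\rho$ input wires. The gates of a minimal circuit compute distinct functions, so their $g!$ numberings give distinct descriptions. The number of functions with such a circuit is at most $2^{O(g)}(g+N)^{g+1+c/\rho}/g!$. Since $(g+N)^g/g!\le e^{g+N}$, we obtain
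$$n_1\le(c/\rho)\log c+O(c)\qquad(c\ge N).\tag{10}$$
Also $n_c\le n_1+1$, by (1).

*Lower bound on capacity.* We store the labels in the wiring of a network, and recover them by changing its inputs and observing its outputs. The plan follows Lupanov's principle of local coding [14].

Let $n$ be large, $\ell=\lceil\log n\rceil$ and $t=\ell^4$. Call a quantity *small* if it is bounded by a fixed power of $\ell$. Give the points of $S$ distinct *keys* of $O(\ell)$ bits. If the first $\min(N,4\ell)$ coordinates separate the points, this is free. Otherwise hashing does it at cost $O(N)$. This is the only source of the term $N$ in (8).

### Storing labels

Consider finitely many *components*, each with a finite set of states, and $Q\le n$ *queries*. Each query involves some components, which together have at most $2^L$ joint states, where $L$ is small. Each involved component gives a *partial answer* depending only on its own state. The *answer* is an $L$-bit string that determines, and is determined by, the partial answers.

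Two states of a component $H$ are *equivalent* if they give the same partial answers to all queries. Let $M_H$ be the number of equivalence classes. The next lemma uses the hashing idea behind codes for defective and write-once memories [15, 16].

**LEMMA 3** *Suppose we are given at most $n$ labelled keys, their number being at most $\sum_H\log M_H-Q\log(2L+2)$. One can choose the states, divide the sorted keys into $Q$ consecutive runs, and choose small integers $i_q$ and a small circuit $D$, so that every key $u$ in run $q$ has label $D(u,\text{answer to query }q,i_q)$.*

*Proof.* Keep one state from each class. Process the queries in order, retaining for each component the states consistent with the answers chosen so far.

At query $q$, partition the remaining joint states of its components by answer, and sort the parts by decreasing size. For some $j$, the $j$th part holds a fraction at least $1/(j(L+1))$, since $\sum_{j\le2^L}1/j\le L+1$. Take the least such $j$. Let run $q$ consist of the next $\lfloor\log j\rfloor$ keys, or of all remaining keys if there are fewer.

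Draw functions $D(\cdot,\cdot,i)$, $1\le i\le L+2\ell+2$, independently from a $2L$-wise independent family of bits. One bit of a random polynomial of degree less than $2L$ over a binary field gives such a family with small circuits.

For fixed $i$, count those of the first $j$ answers that decode the whole run correctly. This count is a sum of pairwise independent indicators with mean at least 1. By the second moment inequality it is positive with probability at least $1/2$.

The situation just considered is determined by $q$, the number of keys already used, and one surviving joint state of the involved components. There are at most $n(n+1)2^L$ situations. Hence some fixed $D$ has a successful index in all of them.

Choose a successful index and answer at each step. The surviving states remain a product over components, and the logarithm of their number falls by at most $\lfloor\log j\rfloor+\log(2L+2)$. It starts at $\sum_H\log M_H$ and ends at 0, so all keys are used. ∎

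### The network

Let $\varphi$ be a gate attaining $\rho$. A *cell* $\psi(z;u_1,\dots,u_r)$ is a series of copies of $\varphi$. The first copy receives $z$, each later copy receives the preceding output, and all other inputs are distinct side variables $u_j$. A cell costs $\rho r$ and depends on all its arguments.

**LEMMA 4** *There are a cell with $r\ge4$ and a setting $\alpha$ with $\psi(z;\alpha)=z$, such that one of the following holds.*

*(A) $\psi$ is the conjunction, disjunction or parity of its arguments.*

*(B) Other settings of the side variables make $\psi$ the constant 0 and the constant 1.*

*Proof.* If $\varphi$ is a conjunction of its variables, a disjunction of them, or affine, then four copies give (A).

Any other monotone $\varphi$ has a minimal true set and a minimal false set of size at least two. It therefore restricts to both $z\wedge u$ and $z\vee u$. Put these two copies in series.

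Finally, suppose $\varphi$ is neither monotone nor affine. Then some copy $J$ can be set to $\neg z$. A nonlinear monomial of least degree yields a restriction $zu\oplus(\text{affine})$, so some copy can be made either constant or nonconstant in $z$. Following it by $J$ if necessary gives a cell $G$ that can be set to $z$ or to a constant. Use the series $G,J,G,J$.

In the last two cases, repeat the cell to make $r\ge4$. ∎

Put $h=\lceil\log t\rceil$ and $m_i=m2^{-|i-h|}$ for $0\le i\le2h$, with $m$ chosen below. Layer $i$ has $rm_i$ *chains*, each named by a type $j\le r$ and an index in $\mathbb Z_{m_i}$. Every chain has a *control* input.

For $i\ge1$, a chain is a series of $t$ cells starting from its control. The output of its $p$th cell is *position* $p$, and the last position is its *tap*. A chain in layer 0 has no gates, and all its positions are its control.

The side inputs of cells are called *slots*. Slot $j$ of a cell is wired to a position of a type-$j$ chain in the preceding layer, called the *source* of the slot. At rest, each chain of type $j$ has control $\alpha_j$, and so carries $\alpha_j$ at all positions. To *flip* a chain is to complement its control.

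Layer $i\ge1$ has $W_i=r^2tm_i$ slots. With $W=\sum_iW_i$, the network costs $\rho W$ and has $O(W/t)$ chains. We will take $W=\Theta(n/\ell)$. The geometric layer sizes give
$$W_1+W_{2h}=O(W/t),\qquad\sum_iW_i\log(tm_{i-1})=W\log W-O(W).\tag{11}$$

Number the chains of each layer by integers below $n$. Put $w=r(r+2)$. A *pattern* consists of one of the first $(rt)^4\ell+1$ primes and at most $w$ residues modulo that prime. It flips the chains whose numbers have those residues.

If $|U|\le(rt)^2$, $V\subseteq U$ and $|V|\le w$, then some pattern flips exactly $V$ within $U$. Indeed, the differences of the numbers in $U$ have at most $|U|^2\ell$ prime factors in all, so one of our primes separates them.

The number $P$ of patterns is small. Put $b=P^2$, take $m$ divisible by $b2^h$, and divide each layer $i\ge1$ into *batches* of $b$ chains. We apply Lemma 3 twice, to two consecutive portions of the sorted keys.

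### First round: choosing the sources

The components are the batches. A state of a batch in layer $i$ assigns distinct sources of the proper types to its $brt$ slots. There are at least $(m_{i-1}/2)^{brt}$ states.

A query names a batch, applies a pattern to layer $i-1$, and gives a common value to the controls of layer $i$. All other controls are at rest. The answer is the list of the batch's taps. It depends on neither the positions nor the other batches, because every chain of layer $i-1$ carries its control throughout.

In two equivalent states, a chain responds identically to every control value and every set of at most $w$ flips. To see this, take $U$ to be the union of its two sets of sources.

In case (A), single flips reveal the chain's set of sources. An equivalence class therefore has at most $(t!)^{rb}$ members.

In case (B), regard the tap as a function of the control and the sources, and fix the values of at most $r$ sources. If a source $v$ is still essential, this can be witnessed with at most $w$ flips. Take any witness, and consider the cells containing neither $v$ nor a fixed source. Reset all of them to $\alpha$, except for the last one before $v$, if there is one. Set that cell to the constant it was producing. The tap still depends on $v$, and at most $r+2$ cells differ from $\alpha$.

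The answers thus determine the set of sources, and also which sources are essential under each such restriction. Let $\nu(v)$ be the least number of essential sources under a restriction that leaves $v$ essential. If $v$ enters cell $p$, then
$$r(t-p-r)\le\nu(v)\le r(t-p+1).$$
For the upper bound, make cell $p-1$ a suitable constant; for $p=1$ there is nothing to prove. For the lower bound, note that a witness for $v$ lets both values enter every later cell and pass on to the tap. So all sources of later cells without a fixed source are essential.

Hence the answers leave at most $r+2$ possible cells for each source, and its type determines the slot. A class has at most $(r+2)^{rtb}$ members.

There are $O(W/t)$ queries. By Lemma 3, the first round can store
$$\sum_iW_i\log m_{i-1}-\chi W\log t-O(W)\tag{12}$$
labels, where $\chi=1$ in case (A) and $\chi=0$ in case (B).

Now, independently for each batch, add a uniform element of $\mathbb Z_{m_{i-1}}$ to the indices of all its sources. Translate the patterns in its first-round queries by the same amount. The answers do not change.

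The number $d_A$ of wires leaving a chain $A$ below the top layer is a sum of independent indicators, with mean between $2t$ and $2rt$. By Chernoff's bound, with probability $1-o(1)$ all these numbers satisfy $t\le d_A\le4rt$.

A *diamond* consists of a top chain, two of its sources, and a bottom chain that is a source of both. Two chains in one batch share no source. Two chains in different batches of layer $i$ share at most $(rt)^2/m_{i-1}$ in expectation. Shifts in different layers are independent, so the expected number of diamonds is $O(ht^4)$. Fix shifts for which the degree bounds hold and the number of diamonds is small.

### Second round: choosing the positions

*Case (B).* The components are the batches in layers $i\ge2$. A state specifies the source positions of the batch's slots. For layer 1, and for chains at the top of a diamond, fix these positions arbitrarily instead.

A query names a batch, applies patterns to layers $i-2$ and $i-1$, and gives a common value to the controls of layer $i$. The answer is again the list of the batch's taps. Chains of layer $i-2$ carry their controls throughout, so the answer depends only on the state of this batch.

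All states are inequivalent. Consider a slot of a chain $F$ that tops no diamond, with source $A$, and let $p\le t$. Give $A$ control 0. Flip at most $r$ of its sources to make its $p$th cell the constant 1, leaving at rest all other sources of the sources of $F$. Since $F$ tops no diamond, its other sources still carry their controls throughout.

Choose the control of $F$, and the controls of the other sources of the slot's cell, so that the tap of $F$ reveals the value in the slot. The answer then tells whether the position is at least $p$. So this round can store $W\log t-O(W)$ labels.

*Case (A).* The components are the chains $A$ in layers $1,\dots,2h-1$. A state rearranges the wires entering $A$ among slots of the same type, and specifies the positions at which its $d_A$ outgoing wires leave. By commutativity, the first-round answers are unaffected.

There is one query for each chain $B$ in layers $0,\dots,2h-2$ that is not the bottom of a diamond. It flips $B$ alone. The answer is the sorted list of chains two layers higher whose taps change. This list has at most $(4rt)^2$ entries.

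If $B$ enters $A$ at cell $p$, then $A$ changes exactly at the positions $p,\dots,t$. The partial answer of $A$ is its set of changed outgoing wires. No chain receives two wires from chains fed by $B$, so the list is equivalent to these partial answers.

For all but a small number of chains $A$, every source has a query. For such an $A$, consider the states in which every position has an outgoing wire. The partial answers form $t$ strictly nested sets, which reveal all outgoing positions and the cell entered by each source. Thus
$$M_A\ge(t!)^r\,t!\,t^{d_A-t}\ge t^{rt+d_A}e^{-(r+1)t}.$$
By (11), this round can store $2W\log t-O(W)$ labels.

In both cases the second round has $O(W/t)$ queries. By (11) and (12), the two rounds together can store $W\log W-O(W)$ labels.

### Assembling the circuit

On input $x$, compute its key and compare it with the endpoints of the runs. Produce an $O(\ell)$-bit description of the corresponding query, including its shift and its index $i_q$. This takes $O(\ell)$ gates per query.

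Computing the controls from the description takes $O(\ell^2)$ gates per chain. Extracting the answer takes $O(\ell^3)$ gates per chain, using Batcher's sorting network where a sorted list is required. Finally apply the decoder of the appropriate round. Since $t=\ell^4$, the total cost apart from the key is $\rho W+O(W/\ell)$.

Admissible values of $W$ are a small distance apart. We can therefore store all $n$ labels with $W=n/(\log n-\log\log n)+O(n/\ell^2)$. This proves (8).

To prove (9), we may assume $c$ large. Take $n=\lfloor(c/\rho)(\log c-K)\rfloor$ with $K$ a large constant. The bound (8) without its term $N$ is then at most $c$. The first $\min(N,4\ell)$ coordinates separate a random $S$ with probability at least $1/2$, so $n_c\ge n$. Together with (10) and $n_c\le n_1+1$, this gives (9).

If $c\ge N\log N$, then $N=O(c/\log c)$. Increasing $K$ absorbs the term $N$ and gives $n_0\ge n$. ∎

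## 5 AMBIGUOUS GENERALIZATION

DEFINITION Choose $e_n$ uniformly among the evidences fitted by $I_c$, and choose a new input uniformly outside $S$. The *probability of ambiguity* $P_a(n,c)$ is the probability that both labels for the new input can be fitted together with $e_n$.

Counting extensions gives Pearl's identity
$$1+P_a(n,c)=2s(n+1,c)/s(n,c).\tag{13}$$
In particular, $P_a(n,c)\ge1-2\delta$ as long as $n+1$ lies below the window of Corollary 1. Beyond the threshold, Pearl bounded the total ambiguity by $O(c\log N)$. Theorem 3 removes the logarithm.

**COROLLARY 2** *If $c\ge N$ and $(c/\rho)\log c\le2^N$, then*
$$\sum_{n=n_c}^{2^N-1}P_a(n,c)=O(c).$$
*If also $c\ge N\log N$, the sum may start at $n_0$.*

*Proof.* We have $p\le\log(1+p)$ on $[0,1]$, and $2^{2^N}s(2^N,c)=|I_c|$. By (13) the sum of logarithms telescopes. It is at most $n_1-n_c+1$ in the first case, and equals $n_1-n_0$ in the second. Apply Theorem 3. ∎

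## 6 DISCUSSION

Pearl traced credibility to the number of models that a language admits. For circuits, Theorem 3 shows that this number fixes the capacity to within a bounded number of observations per gate, in the stated range and in every basis. The sharpness of the threshold comes from a different property: a model can be composed with a short transformation at an additive cost. The proofs of Theorems 1 and 2 count no circuits at all.

Several questions remain. The width in gates is bounded for every $n$, but the width in observations is bounded in (7) only on average over $c$. We do not know whether $O(N)$ is the true order of fluctuation for a random total function. The argument does not cover Pearl's formula language, in which forming $f\oplus g$ uses two copies of $f$. Finally, Corollary 2 bounds a sum, and the behaviour of $P_a(n,c)$ at each individual $n>n_c$ is not determined here.
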